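# On the Shortest List for Item-by-Item Approximation of the 0-1 Knapsack Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\epsilon$ be the relative error tolerance, $b$ the capacity, and $m=\min\{b,1/\epsilon\}$. We prove that every knapsack algorithm which builds partial solutions one item at a time, in the sense of fully adaptive priority branching trees, must keep $\Omega(m/\log^7 m)$ of them in the worst case. Earlier lower bounds had exponent below $0.44$ in $1/\epsilon$. The new bound is optimal up to a polylogarithmic factor in $m$ and one factor $\log b$: a deterministic trimming rule keeps only $O(m\log^3 m\log b)$ partial solutions, in any item order. We also show that schemes which scale each profit separately and finish greedily need scaled profit space $\Omega(m/\epsilon)$. Liu's bound, with the best choice of its parameter, is therefore optimal in that class up to a constant factor.

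**Key Words.** Knapsack problem, subset-sum problem, dynamic programming, lower bound.

## 1 Introduction

Given positive integer profits $p_j$, weights $w_j$ and capacity $b$, the 0-1 knapsack problem asks for

$$P^\star=\max\Big\{\sum_{j=1}^n p_jx_j:\ \sum_{j=1}^n w_jx_j\le b,\ x_j\in\{0,1\}\Big\}.\tag{1}$$

An algorithm has *tolerance* $\epsilon$ if it always returns a feasible set of profit at least $(1-\epsilon)P^\star$. Throughout, $m=\min\{b,1/\epsilon\}\ge2$.

The scheme of Ibarra and Kim [5] scales the large profits, computes a list of undominated pairs $(Q,A)$ of scaled profit and weight, and completes each pair greedily. In that scheme and in Lawler's refinement [7], the range of $Q$, called the scaled profit space, is $O(1/\epsilon^2)$. Liu [10] let the partition and the rounding depend on the weights. He obtained scaled profit space $O(c/\epsilon^{1+\delta})$ for any $8<c<b$, where $\delta=\log(b/c)/\log(b/8)$. His aim was a shorter list, and he observed that his exponent depends on the instance. We ask how short the list can be.

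Alekhnovich et al. [1] introduced a model for this question, the priority branching tree, whose width is the length of the list. For adaptive trees, in which all partial solutions read the items in a common order, they gave the bounds $O(1/\epsilon^2)$ and $\Omega(\epsilon^{-1/3.17})$. Li et al. [9] raised the lower bound to $\Omega(\epsilon^{-1/2.38})$ and asked for the best possible one. Li and Liu [8] proved that exact subset-sum needs width about $2^{0.694n}$, which corresponds to an exponent just below $0.44$ in $1/\epsilon$.

We prove three results.

- Every scaling scheme, as defined in Section 2, needs scaled profit space $\Omega(m/\epsilon)$ (Theorem 1). So no such scheme achieves $O(1/\epsilon^{1+\delta})$ for a fixed $\delta<1$ uniformly in $b$.
- Every priority branching tree needs width $\Omega(m/\log^7m)$, even if each partial solution chooses its own item order. Exact subset-sum needs width $\Omega(2^n/n^6)$ (Theorem 2).
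- Without scaling, width $O(m\log^3m\log b)$ suffices (Theorem 3).

Thus the optimal width is $(1/\epsilon)^{1\pm o(1)}$ whenever $b\ge1/\epsilon$ and $\log b=(1/\epsilon)^{o(1)}$. This answers the question of [9] in that range, and for exact algorithms it does so up to a polynomial factor.

Theorem 2 uses random subset-sum instances, as Chvátal [4] did for another class of algorithms. Theorem 3 extends an idea of Kellerer et al. [6], who prevent errors from accumulating in subset-sum by keeping the smallest and largest sum in each interval. The closest recent work to Theorem 3 that we know is Ashvinkumar's near-linear time approximation of restricted shortest paths [2]. We do not use it and have not compared the methods in detail. We claim no improvement in running time: the fastest knapsack schemes merge tables by convolution (see [3]) and lie outside the model.

Section 2 defines the two classes of algorithms and proves three lemmas. The lower bounds in Section 3 need only Lemma 1. The algorithm in Section 4 uses the other two.

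## 2 Preparation

Algorithms of both classes receive $b$, $\epsilon$ and a number $P_0$. They must work for every $P_0$ with $P_0\le P^\star\le2P_0$.

A *scaling scheme* either declares an item small or gives it an integer scaled profit $q\ge0$, by an arbitrary function of $(p,w,b,\epsilon,P_0)$. It computes the undominated pairs $(Q,A)$ with $A\le b$ for the items that are not small. It stores one item set for each pair, chosen from the scaled instance alone. It then fills each set with small items in order of decreasing density and returns one of the results. The schemes of [5] and [10] have this form.

A *branching algorithm* is a fully adaptive priority branching tree [1]. It also knows $n$. An item is a triple $(j,p_j,w_j)$, and a node is a sequence of items already read, each accepted or rejected. To every such sequence the algorithm assigns an ordering of all possible items. The node reads the first unread item of the instance in that ordering. Depending on its sequence and the new item, it creates an accepting child, a rejecting child, both or neither. The output is the best feasible node of depth $n$. The *width* is the largest number of nodes at one depth. Computation is unrestricted.

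The scheme of [10] is a branching algorithm whose width is the length of its list. Indeed, all nodes at one depth have read the same items, so each can compute the whole list.

**Lemma 1** *Let $w_1,\dots,w_k$ be independent and uniform on $\{1,\dots,M\}$, and let $p_j=w_j$. The instance may contain one further fixed item $0$. Suppose a branching algorithm creates at most $V$ nodes on each such instance. Fix $\beta\ge1$, and call a leaf successful if it accepts item $0$ (when present) and a set of random items of total weight $\beta$. For every $\rho>0$, a successful leaf exists with probability at most*

$$\frac kM+\frac{kV}{\rho M}+\frac{k^22^k\rho}{M}.$$

**Proof:** Consider a possible node $v$. The event that $v$ occurs is a conjunction of conditions on separate items. For an unread item $j$, the condition is that at each proper ancestor of $v$ it comes after the item read there. Write this as $w_j\in R_j(v)$, where the set $R_j(v)$ depends only on $v$. Given that $v$ occurs, $w_j$ is uniform on $R_j(v)$.

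Consider the event that some node $v$ of the tree has an unread item $j$, with $|R_j(v)|\ge\rho M$, which brings the weight of its accepted random items to exactly $\beta$. Summing over $v$ and $j$ bounds its probability by $kV/(\rho M)$. The event that some $w_j$ equals $\beta$ has probability at most $k/M$.

Suppose neither event occurs, but a successful leaf accepts the set $X$ of random items. Then $|X|\ge2$. Let $i$ and $j$ be the last two items of $X$ read on its path, in that order, and let $v$ be the node created by accepting $i$. Then $|R_j(v)|<\rho M$. It remains to bound the probability of this situation by $\rho/M$ for each fixed $X,i,j$.

Fix all weights except $w_i$ and $w_j$. Follow the algorithm's orderings on the other items, accepting item $0$ and those in $X$. This gives sequences $u_0,\dots,u_r$, the last of which has read all these items. List the possible values of $w_j$ in blocks. For $s<r$, block $s$ contains the values not yet listed for which item $j$ would precede the item read at $u_s$. Block $r$ contains the rest. Arrange block $s$ by the ordering of $u_s$.

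This list does not depend on $w_i$ or $w_j$. The actual path follows $u_0,\dots,u_s$ for some $s$ and then reads $i$. The values it has excluded for $w_j$ are the blocks before $s$ and an initial part of block $s$. So $R_j(v)$ is a final segment of the list, and $w_j$ is among the last $\rho M$ entries. This has probability at most $\rho$. Given $w_j$, at most one value of $w_i$ gives $X$ weight $\beta$. ∎

We now prepare the trimming rule. Fix integers $N\ge2$ and $B\ge1$, and put

$$E=\lceil6\log_2N\rceil+1,\qquad J=200E,\qquad \ell_0=4J.$$

Let $H$ be the least power of two exceeding $B+2J(N+\ell_0)$. The *scales* are $\ell_0,2\ell_0,4\ell_0,\dots$. For a scale $\ell$, let

$$\Lambda_\ell=\{2^eu/(J\ell):\ e,u\in\mathbb Z,\ J\ell\le u<2J\ell\}.$$

These sets increase with $\ell$ and contain all powers of two. Consecutive elements of $\Lambda_\ell$ have ratio between $1+1/(2J\ell)$ and $1+1/(J\ell)$.

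A *profile* is a nondecreasing, left-continuous function $a:\mathbb R\to\mathbb Z$ whose jumps lie in an interval of length $N$. It comes with a *grid*, which is a translate of $\mathbb Z$. The closed intervals between consecutive grid points are *cells*. In the application, $a(x)$ is the least weight needed for profit $x$.

For a *slope* $\lambda>0$ put $h_\lambda(x)=x-\lambda a(x)$. This function is upper semicontinuous, so the maxima below exist. For two slopes $\mu,\nu$ and $\rho=\mu/\nu$,

$$h_\mu(x)=\rho h_\nu(x)+(1-\rho)x,\quad\text{so}\quad h_\nu(x)\ge y\ \Rightarrow\ h_\mu(x)\ge y-(\rho-1)(x-y).\tag{2}$$

A slope $\lambda$ is *active* at a grid point $i$ if one of the following holds.

- **(A1)** $\lambda\in\Lambda_{\ell_0}\cap[1/(2H),2H]$.
- **(A2)** For some scale $\ell_0<\ell<N$ and one choice of sign, $\lambda\in\Lambda_\ell$ and $|h_\lambda(i\pm2\ell)-h_\lambda(i\pm\ell)|\le2J$.

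We *mark* every grid point $i$. For each $\lambda$ active at $i$ we also mark

- a *peak*: one point maximizing $h_\lambda$ on $[i,i+1]$;
- a *bridge*: two points $u\le i\le v$ with $v-u\le1$ that maximize $\min\{h_\lambda(u),h_\lambda(v)\}$.

**Lemma 2** *At each grid point, $O(\log^2N\log(NB))$ slopes are active.*

**Proof:** Condition (A1) admits $O(J^2\log H)$ slopes. For a fixed scale and sign, (A2) reads $|\ell-\lambda\Delta|\le2J$ for some $\Delta\ge0$. Since $\ell\ge8J$, this confines $\lambda$ to an interval whose endpoints have ratio at most $1+6J/\ell$. Such an interval contains $O(J^2)$ elements of $\Lambda_\ell$. There are $O(\log N)$ scales below $N$. ∎

The next lemma says that keeping only the marked points causes an error which does not grow with the number of steps.

**Lemma 3** *Let $a_0,\dots,a_T$ be profiles with arbitrary grids, all of whose values lie in one interval of length $B$. Suppose $a_{t+1}(x)\le a_t(x)$ whenever $x$ is marked for $a_t$. Then $a_T(x-E+1)\le a_0(x)$ for all $x$.*

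**Proof:** We use induction on $T$, the case $T=0$ being clear. Write $h_{\lambda,t}(x)=x-\lambda a_t(x)$. Since grid points are marked, $a_{t+1}(x-1)\le a_t(x)$ for all $x$. Together with the induction hypothesis, this gives

$$a_t(y)\le a_s(x)\quad\text{and}\quad h_{\lambda,t}(y)\ge h_{\lambda,s}(x)-(x-y)\qquad(s\le t\le T,\ y\le x-E).\tag{3}$$

Suppose the conclusion fails. After translating both coordinates, $a_0(0)=0$, $a_T(1-E)>0$ and $|a_t|\le B$. Let $z_t=\max\{x:a_t(x)\le0\}$. Then $z_0\ge0$, $z_T<1-E$ and $z_{t+1}\ge z_t-1$. By (3), $-E\le z_t<1$.

We shall divide the times into at most $2\log_2N$ intervals, called epochs, and show that $z_t$ drops by at most $2$ from the first to the last time of each. Then $z_T\ge-6\log_2N\ge1-E$, a contradiction.

*Step 1: the epochs.* Time $t$ has a *floor* of scale $L$ if, for some $\lambda>0$, we have $h_{\lambda,t}\ge-4E$ on $[-3L,3L]$. It has a *ceiling* of scale $L$ if, for some $\lambda>0$, we have $h_{\lambda,t}\le4E$ there. For a scale $L>\ell_0$, let $I_L$ be the set of times $t$ with a floor of scale $L$ at or before $t$ and a ceiling of scale $L$ at or after $t$. Let $I_{\ell_0}$ contain all times. These sets are intervals, and $I_{2L}\subseteq I_L$.

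Suppose $L>\ell_0$ and $I_L\neq\emptyset$. Let $\lambda_0$ and $\lambda_1$ be slopes of the first floor and the last ceiling of scale $L$. For $t\in I_L$ and $|x|\le2L$, (3) gives

$$(x-5E)/\lambda_1\le a_t(x)\le(x+5E)/\lambda_0 .$$

Taking $x=\pm2L$ shows $|\lambda_0/\lambda_1-1|\le10E/L$. Hence

$$|h_{\lambda_0,t}(x)|\le30E\qquad(t\in I_L,\ |x|\le2L).\tag{4}$$

This forces $L<N$, since otherwise $a_t$ would be constant on a subinterval of $[-2L,2L]$ of length $L>60E$. So at most $\log_2N$ of the sets $I_L$ are nonempty.

Split $I_L\setminus I_{2L}$ into two epochs. The *early* one consists of the times preceding every floor of scale $2L$. The *late* one consists of the remaining times, which follow every ceiling of scale $2L$.

Fix an epoch $[t_0,t_1]$ and its scale $L$. Put $z=z_{t_0}$ and $\gamma=z-1<0$. We must show $z_{t_1}\ge\gamma-1$.

*Step 2: two walks that end on opposite sides of $\gamma$.* For $\lambda>0$, let $\ell(\lambda)$ be the largest scale $\ell$ with $\ell_0<\ell\le L$ and $|\lambda/\lambda_0-1|\le30E/\ell$. If there is none, let $\ell(\lambda)=\ell_0$. Put

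$$\Lambda=\{\lambda\in[1/H,H]:\lambda\in\Lambda_{\ell(\lambda)}\}.$$

This finite set contains $\Lambda_{\ell_0}\cap[1/H,H]$.

For each $\lambda\in\Lambda$ define a walk starting at $x_\lambda(t_0)=z$. At time $t<t_1$, let $i$ be the grid point with $x_\lambda(t)\in[i,i+1)$. If $|x_\lambda(t)|\ge J\ell(\lambda)$, or if $\lambda$ is not active at $i$, the walk stops and stays there forever. Otherwise $x_\lambda(t+1)$ is the peak for $\lambda$ in $[i,i+1]$.

The walk *visits* $x=x_\lambda(t)$ at time $t$ if it has not stopped before time $t$. Since peaks are marked, every visit satisfies

$$h_{\lambda,t}(x)\ge z,\qquad |x|\le J\ell(\lambda)+1.\tag{5}$$

The walk for $1/H$ stays at or above $z-B/H>\gamma$. For the slope $H$, (5) gives $Ha_t(x)<H$, so $a_t(x)\le0$ and $x\le z_t<1$. This slope is always active, so its walk can stop only to the left of $\gamma$. If it ends to the right of $\gamma$, then $z_{t_1}>\gamma$ and we are done.

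Otherwise there are consecutive slopes $\lambda,\lambda'$ of $\Lambda$ such that one walk ends at or below $\gamma$ and the other above it. From now on only these two walks are considered. Name them so that $\ell:=\ell(\lambda)\ge\ell(\lambda')$.

The two slopes differ by a factor of at most $1+2/(J\ell)$, and $\ell(\lambda')\ge\ell/2$. This is clear if $\ell=\ell_0$. Otherwise every $\nu$ within that factor of $\lambda$ has $\ell(\nu)\ge\ell/2$, so the next element of $\Lambda_{\ell/2}$ in the direction of $\lambda'$ belongs to $\Lambda$.

*Step 3: a third slope.* We claim that one of the following holds.

- **(a)** $h_{\lambda,t_0}(x^*)>4E$ for some $|x^*|\le6\ell$.
- **(b)** For some sign $\sigma$, every visited point satisfies $\sigma x<7\ell$.

If $\ell<L$, then $|\lambda/\lambda_0-1|>15E/\ell$. By (2) and (4), one of the points $\pm4\ell$ has $h_{\lambda,t_0}\ge-30E+45E$, which gives (a). If $\ell=L$ and the epoch is late, (a) holds because there is no ceiling of scale $2L$.

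Finally, let $\ell=L$, let the epoch be early, and suppose (b) fails. Then every closed unit interval in $[-7\ell,7\ell]$ contains a visited point. By (2) and (5), such a point has $h_\lambda\ge-E-1$ when visited. By (3), $h_{\lambda,t_1}\ge-2E-2$ on $[-6\ell,6\ell]$. This is a floor of scale $2L$, which is impossible. The claim follows.

In case (a), put $\sigma=1$ if $x^*-E\ge\gamma$ and $\sigma=-1$ otherwise. In the remaining case take $\sigma$ from (b). Let $\mu$ be an element of $\Lambda_\ell$ nearest to $\lambda(1+3\sigma/(32\ell))$. Then

$$\frac1{16\ell}\le\sigma\Big(\frac\mu\nu-1\Big)\le\frac1{8\ell}\qquad(\nu=\lambda,\lambda').\tag{6}$$

Call $x$ *good* at time $t$ if $h_{\mu,t}(x)\ge\gamma$. Call it *safe* at time $t$ if it is good at all times in $[t,t_1]$. By (3),

$$h_{\mu,t}(x)\ge E\quad\Longrightarrow\quad x-E\text{ is safe at time }t.\tag{7}$$

Let $Z_t$ be the closed interval from the largest safe point $\le\gamma$ to the smallest safe point $\ge\gamma$ at time $t$. It is unbounded on a side with no safe point. The intervals $Z_t$ contain $\gamma$ and shrink as $t$ grows.

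In case (a), (2) and (6) give $h_{\mu,t_0}(x^*)\ge4E-1$, so $x^*-E$ is safe from the start. Thus in both cases every visited point of $Z_{t_0}$ satisfies $\sigma x<7\ell$. By (2), (5) and (6),

$$\text{a visited point of }Z_{t_0}\text{ is good at the time of the visit.}\tag{8}$$

*Step 4: the slopes are active where needed.* Let $x\in Z_t$ lie between $\gamma$ and a point visited by time $t$, endpoints included. We show that $\lambda,\lambda',\mu$ are active at time $t$ at every grid point $i$ with $|i-x|\le1$.

Let $\nu$ be one of these slopes. Put $k=\ell(\nu)$ for $\nu=\lambda,\lambda'$, and $k=\ell$ for $\nu=\mu$. Then $\nu\in\Lambda_k$. If $k=\ell_0$, (A1) applies. Otherwise $k\le L<N$ and $|\nu/\lambda_0-1|\le31E/k$. Let $y\in\{i-k,i-2k\}$ if $i\ge0$, and $y\in\{i+k,i+2k\}$ if $i<0$. By (A2) it suffices to prove $|h_{\nu,t}(y)|\le J$.

If $|y|\le2k$, then (2) and (4) give $|h_{\nu,t}(y)|\le60E+62E\le J$.

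If $|y|>2k$, the interval $[y-E,y+E+1]$ lies strictly between $\gamma$ and $x$, and also between $z$ and $x$. So $y-E$ is not safe, and (7) gives $h_{\mu,t}(y)<E$. Moreover, some point of $[y+E,y+E+1]$ was visited by time $t$. By (2), (5) and (6), it then had $h_\mu\ge-E-J/8-1$. With (3) we get $|h_{\mu,t}(y)|\le J/4$. Since $|\nu/\mu-1|\le1/(4\ell)$ and $|y|\le J\ell+1$, (2) gives $|h_{\nu,t}(y)|\le J$.

*Step 5: a walk that stops at time $t$ is outside $Z_t$.* If it stops because its slope is inactive, this follows from Step 4. Otherwise its position satisfies $|x|\ge J\ell/2$. If $\sigma x>0$, then $x\notin Z_{t_0}$ by Step 3. If $\sigma x<0$, the walk earlier visited a point $x'$ with $J\ell/4\le-\sigma x'\le J\ell/4+1$. At that time, by (2), (5) and (6),

$$h_\mu(x')\ge-E+J/64-1\ge E.$$

So $x'-E$ is safe, and it lies strictly between $\gamma$ and $x$.

*Step 6: the walks stay connected.* Let $\pi_t$ map each real number to the nearest point of $Z_t$. For $\nu\in\{\lambda,\lambda'\}$ and $t'\in\{t,t+1\}$ in the epoch, the point $\pi_t(x_\nu(t'))$ is good at time $t'$. Indeed, if $x_\nu(t')\notin Z_t$, its image is a safe endpoint. Otherwise the walk has not stopped by time $t$, by Step 5, and (8) applies.

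A *chain* is a finite sequence of good points in which successive points differ by at most $1$. We show that at every time $t$ a chain joins $u=\pi_t(x_\lambda(t))$ and $v=\pi_t(x_{\lambda'}(t))$. At time $t_0$ these points coincide.

Assume the statement at time $t<t_1$, and let $i$ be a grid point between $u$ and $v$, endpoints included. The slope $\mu$ is active at $i$ by Step 4. The chain passes over $i$, so both points of the bridge for $\mu$ at $i$ are good. Being marked, they are still good at time $t+1$.

A bridge has a point in each of the two cells meeting at $i$, so these bridges together form a chain. The point $u'=\pi_t(x_\lambda(t+1))$ shares a cell with $u$, and $v'=\pi_t(x_{\lambda'}(t+1))$ shares a cell with $v$. Hence each shares a cell with a bridge point or, if no grid point lies between $u$ and $v$, they share a cell with each other. So a chain joins $u'$ and $v'$ at time $t+1$.

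Apply $\pi_{t+1}$ to this chain. This map does not increase distances, sends good points to good points, and satisfies $\pi_{t+1}\pi_t=\pi_{t+1}$. This proves the statement at time $t+1$.

At time $t_1$ one end of the chain is at most $\gamma$ and the other is at least $\gamma$. So some $x\in[\gamma-1,\gamma]$ is good. Then $\mu a_{t_1}(x)\le x-\gamma\le0$, and $z_{t_1}\ge\gamma-1$. ∎

## 3 Lower Bounds

First consider a scaling scheme with tolerance $\epsilon\le1/100$, and let $b\ge10$. Put

$$r=\lfloor1/(4\epsilon)\rfloor,\qquad u=\lceil b/r\rceil,\qquad g=\lfloor b/u\rfloor .$$

Then $10\le g\le r$ and $g=\Omega(m)$. For each of the $r+1$ numbers $d=20r,20r+10,\dots,30r$, define two item types

$$(p,w)=(2d,2u)\qquad\text{and}\qquad(p,w)=(3d+1,3u).$$

For these items the capacity is effectively $g$ units of size $u$. Any instance made of at least $g$ of them has $20r(g-2)\le P^\star\le32rg$. So $P_0=16rg$ is valid for all such instances, and the scheme treats each type in one fixed way.

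The two types with the same $d$ cannot both be small. Otherwise take $g$ items of the first type and $s\in\{1,2\}$ of the second, with $g-3s$ odd. The greedy method takes all $s$ denser items, leaves one unit empty, and earns $(g-1)d+s$. Using only $s-1$ denser items, one can fill all $g$ units and earn $gd+s-1$. The relative error is at least $(d-1)/(gd+1)>1/(2g)>\epsilon$.

So, for one of the two weights, at least $(r+1)/2$ types are not small. Their scaled profits are distinct. To see this, suppose two of them agree, and take $g^2+g$ items, each of one of these two types. The scaled instance does not depend on which items have which type. Its list has at most $g$ sets of at most $g$ items each, so at least $g$ items belong to none of them. Give those items the more profitable type and all others the less profitable one. The relative error is then at least $30/(90r+1)>\epsilon$.

Therefore some type has $q\ge(r-1)/2$, and $g$ copies of it produce a pair with $Q\ge\lfloor g/3\rfloor(r-1)/2$. We have proved the following.

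**Theorem 1** *Let $0<\epsilon\le1/100$ and $b\ge10$. Every scaling scheme with tolerance $\epsilon$ has scaled profit space $\Omega(\min\{b/\epsilon,1/\epsilon^2\})$ on some instance of capacity $b$.*

Since $c=8^\delta b^{1-\delta}$ in [10], the bound obtained there can be written as

$$\frac{c}{\epsilon^{1+\delta}}=\Big(\frac8{\epsilon^2}\Big)^{\delta}\Big(\frac b\epsilon\Big)^{1-\delta}.$$

Its infimum over $c$ is $\min\{8/\epsilon^2,b/\epsilon\}$, which matches Theorem 1.

Next consider a branching algorithm with tolerance $\epsilon$. We may assume $m$ is large. Let $k$ be the largest integer for which $M=2^{k+1}$ satisfies $2kM<m$. Then $k=\Theta(\log m)$ and $M=\Theta(m/\log m)$. Draw $k$ items as in Lemma 1.

Two distinct subsets have equal weight with probability at most $1/M$. So each nonempty subset has a weight shared by no other subset with probability at least $1/2$. The expected number of distinct positive subset weights is thus at least $(2^k-1)/2$. Hence some $\beta\in\{1,\dots,kM\}$ is a subset weight with probability at least

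$$\frac{2^k-1}{2kM}\ge\frac1{5k}.$$

Add an item $0$ of weight $b-\beta$ and profit $kM$. The value $P_0=kM$ is valid for every outcome. Whenever $\beta$ is a subset weight, $P^\star=kM+\beta<1/\epsilon$. The algorithm must then return an optimal solution, which is a successful leaf. Lemma 1 with $\rho=1/(5k^3)$ gives

$$\frac1{5k}\le\frac kM+\frac{5k^4V}M+\frac1{10k},\qquad\text{so}\qquad V\ge\frac M{60k^5}.$$

The tree has at most $k+2$ levels, so on some instance its width is $\Omega(M/k^6)$. The same calculation applies to an exact algorithm on the $k$ random items alone, with capacity $\beta$.

**Theorem 2** *Every branching algorithm with tolerance $\epsilon$ has width $\Omega(m/\log^7m)$ on some instance of capacity $b$ with $O(\log m)$ items. Every branching algorithm that solves subset-sum exactly has width $\Omega(2^n/n^6)$ on some instance with $n$ items.*

## 4 Algorithm

If $b\le1/\epsilon$, the list of all undominated pairs has at most $b+1$ entries and gives the exact optimum. So let $b>1/\epsilon$, and skip all items heavier than $b$. Take $B=2b+1$ and the least $N\ge2$ with $4E/N\le\epsilon$. Then $N=O(\epsilon^{-1}\log(1/\epsilon))$.

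The algorithm stores pairs $(Q,A)$ of *unscaled* profit and weight, each with its item set. Start with $S_0=\{(0,0)\}$. For $t=1,\dots,n$:

1. Form $U_t=S_{t-1}\cup\{(Q+p_t,A+w_t):(Q,A)\in S_{t-1},\ A+w_t\le b\}$.
2. Let $K_t$ be the least number $2^e$, $e\in\mathbb Z$, such that all profits in $U_1,\dots,U_t$ are at most $NK_t$.
3. Define a profile with grid $\mathbb Z$ by
$$f_t(x)=\min\big(\{A:(Q,A)\in U_t,\ Q\ge K_tx\}\cup\{b+1\}\big).$$
4. For every marked $x$ with $f_t(x)\le b$, put one pair attaining this minimum into $S_t$.

Return the most profitable pair of $U_n$.

All points $x\le0$ select $(0,0)$, and points $x>N$ select nothing. By Lemma 2, every list has $O(N\log^2N\log(NB))$ entries.

To bound the error, fix an optimal set. Let $P_t$ and $W_t$ be its profit and weight among the first $t$ items, and put

$$d_t=P_t-\max\{Q:(Q,A)\in U_t,\ A\le W_t\}.$$

Then $d_1\le0$. Since grid points are marked, $d_{t+1}\le d_t+K_t$.

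Consider a maximal run of steps $s,\dots,s'$ in which $K_t$ has one value $K$. Put

$$a_t(x)=f_t(x+P_t/K)-W_t,$$

and translate the grid and the marked points accordingly. These profiles take values in $[-b,b+1]$.

They satisfy the hypothesis of Lemma 3. To check this, extend the pair kept for a marked point $x$ by the optimal set's decision on item $t+1$. The result either belongs to $U_{t+1}$ or has weight at least $b+1$, and in both cases $a_{t+1}(x)\le a_t(x)$. If no pair was kept for $x$, then $a_t(x)=b+1-W_t\ge a_{t+1}(x)$.

Now $a_s(-d_s/K)\le0$, so Lemma 3 gives $a_{s'}(-d_s/K-E+1)\le0$. Since $W_{s'}\le b$, this value is attained by a pair of $U_{s'}$. Hence

$$d_{s'}\le d_s+(E-1)K.$$

Including the step to the next run, each run adds at most $EK$ to the error. The values of $K$ in successive runs are increasing powers of two, and $K_n<2P^\star/N$. Therefore

$$d_n\le2EK_n<4EP^\star/N\le\epsilon P^\star .$$

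**Theorem 3** *For $0<\epsilon\le1/2$ and $b\ge2$, there is a deterministic branching algorithm with tolerance $\epsilon$ and width $O(m\log^3m\log b)$. It reads the items once, in any prescribed order, and needs neither $n$ nor $P_0$.*

Table 1 compares the bounds.

| Quantity | Earlier lower bound | New lower bound | Upper bound |
|---|---|---|---|
| Scaled profit space of scaling schemes | – | $\Omega(\epsilon^{-2})$ | $O(\epsilon^{-2})$ [5, 7, 10] |
| Width at tolerance $\epsilon$ | about $\epsilon^{-0.44}$ [8, 9] | $\Omega(\epsilon^{-1}/\log^7\frac1\epsilon)$ | $O(\epsilon^{-1}\log^3\frac1\epsilon\log b)$, Theorem 3 |
| Width for exact subset-sum | about $2^{0.694n}$ [8] | $\Omega(2^n/n^6)$ | $2^n$ |

Table 1: Worst-case bounds. The first two rows assume $b\ge1/\epsilon$.

## 5 Remarks

Theorem 2 also holds for randomized algorithms that succeed with probability at least $1/2$ and obey the width bound for every outcome of their coins. Fix the coins so that a successful leaf exists with probability at least $1/(10k)$, and halve $\rho$.

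Theorem 1 bounds the range of $Q$ for rules that scale each item separately. It does not cover roundings chosen after inspecting the whole instance.

We have not optimized the powers of $\log m$. We also do not settle whether the factor $\log b$ in Theorem 3 can be removed, so the exponent of $1/\epsilon$ is determined here only when $\log b=(1/\epsilon)^{o(1)}$.
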